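# POSITIVE POLYNOMIALS AND FIR FILTER DESIGN WITH PIECEWISE CONSTANT MASKS IN TIME POLYLOGARITHMIC IN THE DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The degree of a filter can be exponential in the length of its specification, and the standard design methods take time at least linear in that degree. We show that this cost can be avoided. Consider a real trigonometric polynomial of degree $n$, subject to finite piecewise constant bounds on the whole circle and to an efficiently computable convex constraint on finitely many of its values. We give a deterministic algorithm which either detects infeasibility or meets all the constraints within $\epsilon$. Its bit complexity is polynomial in $\log n$, $\log(1/\epsilon)$ and the length of the data, and it returns the polynomial in compressed form. The same bound holds for minimum-order linear-phase FIR design with such masks, to tolerance $\epsilon$, and for the error of best uniform trigonometric approximation of a piecewise polynomial. In particular, Bernstein's constant is computable in time polynomial in the number of digits. The exponents are large, and no practical efficiency is claimed.

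**Keywords:** convex optimization, positive polynomials, trigonometric polynomials, filter design, bit complexity.

## 1 OPTIMIZATION PROBLEMS OVER POLYNOMIALS OF HIGH DEGREE

Let $\mathcal T_n$, $n\ge1$, be the space of real trigonometric polynomials of degree at most $n$. Nodes $0\le x_1<\dots<x_k<2\pi$ cut the circle into bands $I_\ell=[x_\ell,x_{\ell+1}]$, where $x_{k+1}=x_1+2\pi$. Write $\mathbf P=(P(x_1),\dots,P(x_k))$. We look for $P\in\mathcal T_n$ such that

$$a_\ell\le P(x)\le b_\ell\quad(x\in I_\ell,\ 1\le\ell\le k),\qquad \varphi(\mathbf P)\le0. \tag{1}$$

The numbers $x_\ell/2\pi$ and $a_\ell\le b_\ell$ are rational. The function $\varphi$ is convex, is $1$-Lipschitz for the maximum norm, and can be evaluated to any number of bits in polynomial time.

Each band contributes two positivity constraints on an arc. If $\varphi$ is a maximum of suitably scaled affine functions, the last constraint expresses interpolation conditions and arbitrary linear inequalities between the node values. A linear objective in these values is handled by bisection.

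Nesterov [11] described cones of positive polynomials by semidefinite constraints. Genin, Hachez, Nesterov and Van Dooren [5, 6] used displacement structure to optimize over one such cone, under $k$ linear equations, in

$$O\big(kn^{1.5}(\ln^2n+k)\ln\tfrac1\epsilon\big)$$

operations. In [5] they extended the description to arcs, in order to treat filter masks without sampling. They also observed that $k$ is often small, so that the degree governs the cost. Hachez and Nesterov [8] simplified the dual problem for a single cone with interpolation conditions. For masks, one can use later interior point methods [9, 12], or exchange and discretization methods [3, 13]. These all work with at least $n$ numbers.

However, a transition band of width $2^{-L}$ is specified by $O(L)$ bits and forces a degree of order at least $2^L$. Even a running time linear in $n$ is therefore exponential in the length of the problem. Our main result removes this dependence.

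**Theorem 1.** *Let $L$ be the total binary length of the data in (1), of $n$, and of a rational $\epsilon\in(0,1)$. A deterministic algorithm, using $L^{O(1)}$ bit operations, either correctly reports that (1) has no solution, or returns a description of some $P\in\mathcal T_n$ with*

$$a_\ell-\epsilon\le P\le b_\ell+\epsilon\ \text{ on every } I_\ell,\qquad\varphi(\mathbf P)\le\epsilon .$$

*Any coefficient or value of $P$ can be computed from this description in time polynomial in $L$ and the number of bits requested.*

The inequalities hold at all frequencies. If (1) is feasible with margin $\epsilon$, we may tighten it first and obtain an exact solution.

It has been known since Chebyshev and Zolotarev that extremal polynomials equioscillate at all but a few critical points. This underlies the representations by Abelian integrals in [1] and by conformal maps in [4], and Section 2 is a quantitative form of the same idea. We know of no earlier worst-case bound for (1) that is sublinear in $n$.

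Away from the nodes and the exceptional critical points, an extremal polynomial is a wave of frequency $n$ with a slowly varying envelope, so it has a short description. The difficulty is to locate the exceptional points among about $n$ possible positions. They are zeros of a rational function $\psi^*$ of degree at most $k$, which is also the averaged density of the Lagrange multiplier. We search for $\psi^*$ by the ellipsoid method. Each ellipsoid determines a graded mesh and a small convex problem. This problem yields either a solution of (1) or a cut for $\psi^*$.

Adding a node if necessary, we take $k$ even. We also take $L$ larger than a suitable absolute constant, and we put

$$\begin{gathered}K=L^3,\qquad D=K^3,\qquad M=K^7,\qquad\theta=K^{-5},\qquad\eta=2^{-K^2},\\ H=K^2/n,\qquad R_0=3KH,\qquad R=\pi M^6/n .\end{gathered} \tag{2}$$

All implied constants are absolute. A quantity is *negligible* if its modulus is at most $e^{-\Omega(K^3)}$. It suffices to prove Theorem 1 with $2\epsilon$ in place of $\epsilon$ in the conclusion. We always write $z=x+iy$.

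## 2 EXTREMAL TRIGONOMETRIC POLYNOMIALS

Suppose that (1) has a solution $P_0$. Put $m_\ell=(a_\ell+b_\ell)/2$ and $\delta_\ell=(b_\ell-a_\ell)/2+\epsilon$. Define

$$c(P)=\pm\frac1\pi\int_0^{2\pi}P(x)\cos nx\,dx,$$

with a sign for which $c(P_0)\ge0$. Let $P^*$ attain

$$c^*=\max\{c(P):\ P\in\mathcal T_n,\ \ |P-m_\ell|\le\delta_\ell\text{ on each }I_\ell,\ \ \varphi(\mathbf P)\le\epsilon\}. \tag{3}$$

Since $P_0\pm\epsilon\cos nx$ are feasible, $c^*\ge\epsilon$.

The $k+1$ convex constraints in (3) hold at $P_0$ with margin $\epsilon$. Hence they have Lagrange multipliers of sum at most $c^*/\epsilon=2^{O(L)}$. The optimality conditions give a finitely supported signed measure $\mu$ on the circle, of total variation $2^{O(L)}$, such that $c(P)=\int P\,d\mu$ on $\mathcal T_n$. At an atom interior to $I_\ell$ we have $P^*=m_\ell+\delta_\ell\operatorname{sgn}\mu$, and therefore $P^{*\prime}=0$.

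Suppose that $P\in\mathcal T_n$ satisfies $|P-m_\ell|\le\delta_\ell(1+v(x))+\kappa$ on each $I_\ell$ and $\varphi(\mathbf P)\le\epsilon+\kappa$, where $\kappa\ge0$ and $v$ vanishes at the nodes. Complementary slackness then gives

$$c(P)\le c^*+\sum_\ell\delta_\ell\int_{I_\ell}v\,d|\mu|+2^{O(L)}\kappa . \tag{4}$$

Define

$$C(z)=\frac12\int\cot\frac{z-u}{2}\,d\mu(u),\qquad \psi^*=-\frac{C\,P^{*\prime}}{\pi n},\qquad \omega(z)=\prod_{\ell=1}^k2\sin\frac{z-x_\ell}{2},$$

and put $\tau^*=\omega\psi^*$. Let $Z\subset\mathbb C$ be the zero set of $\omega\tau^*$, and let $r(z)=\operatorname{dist}(z,Z)$. When a band $I_\ell$ is under discussion, we write $Q=(P^*-m_\ell)/\delta_\ell$.

**Lemma 2.** *The function $\tau^*$ is a nonzero element of $\mathcal T_{k/2}$, with coefficients bounded by $2^{O(L)}$. In particular, $Z$ has at most $2k$ points per period. For all $z$,*

$$|Q(z)|,\ |Q'(z)|/n\ \le\ e^{K+n|y|}. \tag{5}$$

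*If $r(z)\ge1/n$, then*

$$|\psi^*(z)|\ge e^{-K},\qquad |Q'(z)|/n\ge e^{-K+n|y|}\min(1,n|y|). \tag{6}$$

*Proof.* The coefficients of $Q$ are bounded by $2^{O(L)}$, which gives (5). The moments $\int e^{-iju}d\mu(u)$ vanish for $0\le j<n$ and equal $\pm1$ for $j=n$. Thus, for $y>0$,

$$C(z)=-i\sum_{j\ge n}e^{ijz}\int e^{-iju}d\mu(u),\qquad |C(z)|\le\frac{2^{O(L)}e^{-ny}}{1-e^{-y}}.$$

It follows that $\psi^*$ has a limit at $i\infty$, of modulus at least $c^*/2\pi\ge\epsilon/2\pi$.

All poles of $C$ are simple, and those that are not nodes are cancelled by $P^{*\prime}$. Hence $\tau^*$ is entire, periodic, real on the real axis, and of growth $e^{k|y|/2}$. So it is a trigonometric polynomial of exact degree $k/2$. Its values on the line $y=1$ bound its coefficients.

Let $\zeta_1,\dots,\zeta_k$ be its zeros in one period. Then

$$\psi^*(z)=\psi^*(i\infty)\prod_{\ell=1}^k\frac{1-e^{i(z-\zeta_\ell)}}{1-e^{i(z-x_\ell)}}.$$

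If $y\ge0$ and $r(z)\ge1/n$, each factor has modulus $\Omega(1/n)$, so $|\psi^*(z)|\ge2^{-O(L^2)}$. Dividing by the bound for $C$ proves (6). The case $y<0$ follows by conjugation. ∎

Let $X=Q+\sqrt{Q^2-1}$, with $|X|\ge1$, and let $G=\ln|X|$. The function $G$ is continuous, nonnegative and subharmonic on $\mathbb C$. It vanishes on $I_\ell$. Where $G>0$, the function $X$ is holomorphic and $G$ is harmonic.

**Lemma 3.**

*(a) If $y>0$ and $s=\min(y,r(z))\ge H$, then*

$$\frac{Q(z)}{Q'(z)}=\frac in\Big(1+O\Big(\frac K{ns}\Big)\Big). \tag{7}$$

*(b) Over any subinterval of $I_\ell$ on which $r>2KH$, and for $|y|\le H$, we have $Q=\cos\Theta$. Here $\Theta$ is holomorphic, is real on the real axis, and satisfies $\Theta'=n(1+O(1/K))$.*

*(c) In the upper half-plane, $G\le ny+K+2$. If moreover $x\in I_\ell$ and $r(z)>R_0$, then $G(z)>0$ and $G(z)\ge ny-O(K)$.*

*Proof.* (a) Put $V(z)=e^{inz}Q'(z)/n$. By (5) and (6), $\big|\ln|V|\big|\le K$ on the disc of radius $3s/4$ about $z$. Hence $V'/V=O(K/s)$ on the disc of radius $s/2$. Now

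$$Q(z)=Q(z-is/2)+iQ'(z)\int_0^{s/2}e^{-nu}\,\frac{V(z-iu)}{V(z)}\,du .$$

The integral is $n^{-1}(1+O(K/ns))$. The first term has modulus at most $e^{2K-ns/2}|Q'(z)|/n$. Since $ns\ge K^2$, this proves (7).

(b) At a zero of $Q'$ outside $Z$, the function $C$ must have a pole. Such a zero is therefore real and simple, and $Q=\pm1$ there if it lies in $I_\ell$. Consequently

$$F=n^2(1-Q^2)/Q'^2$$

is holomorphic at all points over $I_\ell$ that are outside $Z$.

Fix $x_0\in I_\ell$ with $r(x_0)>2KH$, and put $w=z-x_0$. On the rectangle $|\operatorname{Re}w|\le KH$, $|y|\le H$, consider

$$(F-1)\Big(1-\frac{w^2}{K^2H^2}\Big)^2e^{-w^2/H^2}.$$

On the horizontal sides this is $O(1/K)$, by (6) and (7). On the vertical sides, (5) and (6) give $|F|\le2e^{4K}/\min(1,n|y|)^2$. There the second factor is $O(\min(1,n|y|)^2)$ and the third has modulus at most $e^{1-K^2}$. By the maximum principle, the product is $O(1/K)$ throughout the rectangle.

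When $\operatorname{Re}w=0$, the last two factors are at least $1$. Thus $F=1+O(1/K)$ there. Near a real point where $|Q|<1$, one of the functions $\pm\arccos Q$ has derivative $nF^{-1/2}$. Its analytic continuation is $\Theta$.

(c) The upper bound follows from (5). For $y\ge H$, use $|X|\ge|Q|$ with (6) and (7). For $0<y<H$, part (b) gives $G=\operatorname{Im}\Theta=ny(1+O(1/K))$. ∎

## 3 REDUCED CONVEX PROBLEMS

We now attach a small convex problem to any nondegenerate ellipsoid

$$\mathcal E=\Big\{\tau_0+\sum_{j=1}^{k+1}u_j\tau_j:\ \sum u_j^2\le1\Big\}\subset\mathcal T_{k/2}.$$

The construction does not use $P^*$. Feasibility of (1) is assumed only in the statements that involve $\tau^*$. Put

$$T=\sum_{j=0}^{k+1}\tau_j^2,\qquad\rho=\frac{\sqrt T}{|\omega|},\qquad\psi_0=\frac{\tau_0}{\omega}.$$

Then $T\in\mathcal T_k$ is strictly positive, and $|\tau/\omega|\le\sqrt2\,\rho$ on the real axis for every $\tau\in\mathcal E$.

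Let $S$ consist of the nodes and, for each complex zero of $T$, a multiple of $\pi/4n$ within $1/n$ of its real part. This periodic set has at most $3k$ points per period. Put $d(x)=\operatorname{dist}(x,S)$.

**Lemma 4.** *Let $x_0$ be real with $d(x_0)\ge R$, let $|z-x_0|\le d(x_0)/10k$, and let $\psi=\tau/\omega$ with $\tau\in\mathcal E$. Then*

$$\psi(z)=\psi(x_0)+O\big(k|z-x_0|/d(x_0)\big)\,\rho(x_0). \tag{8}$$

*If $z$ is real, then $\rho(z)\asymp\rho(x_0)$. If $\tau^*\in\mathcal E$, then*

$$\rho(x_0)\ge e^{-O(K)}. \tag{9}$$

*Proof.* By Fejér's theorem, $T(x)=|q(e^{ix})|^2$ for a polynomial $q$ of degree at most $k$ without zeros in the closed unit disc. The function

$$\Gamma(z)=q(e^{iz})\Big/\prod_\ell(1-e^{i(z-x_\ell)})$$

has modulus $\rho$ on the real axis. The maximum principle in the variable $e^{iz}$ gives $|\psi/\Gamma|\le\sqrt2$ for $y\ge0$.

The zeros and poles of $\Gamma$ are at distance at least $d(x_0)/2$ from the disc in the statement. On this disc, $\Gamma'/\Gamma=O(k/d(x_0))$, and hence $|\Gamma|\asymp\rho(x_0)$. By conjugation symmetry, $\psi=O(\rho(x_0))$ on the whole disc. Schwarz's lemma gives (8).

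Finally, some real $x'$ within $5k/n$ of $x_0$ has $r(x')\ge1/n$. By (6), $\sqrt2\,\rho(x')\ge|\psi^*(x')|\ge e^{-K}$. ∎

For an arc $J$, let $x_J$ be its midpoint and let $d_J=\inf_Jd$. Start with the half-open arcs between consecutive points of $S$, and bisect each arc until $|J|\le\max(d_J,R)/M^4$. We call the resulting arcs *cells*. A cell is *elastic* if $d_J\ge R$. It is *long* if $d_J\ge4R$, and *short* otherwise.

The parent of a cell fails the stopping rule. Hence there are $O(kM^4L)$ cells, each of length at least $e^{-K}$, and

$$|J|\ge M^2/n\ \text{ if $J$ is elastic},\qquad |J|\le4\pi M^2/n\ \text{ if $J$ is short}. \tag{10}$$

The next lemma identifies $\psi^*$ as the averaged density of the multiplier. It also applies to cells that contain exceptional points.

**Lemma 5.** *If $\tau^*\in\mathcal E$, then every elastic cell $J\subset I_\ell$ satisfies*

$$\big|\,\delta_\ell|\mu|(J)-|J|\,\psi^*(x_J)\big|\le\theta\,|J|\,\rho(x_J). \tag{11}$$

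*Proof.* Put $s=M/n$. Choose a rectangle with horizontal sides $y=\pm Y$, where $s\le Y=O(ks)$. Let its vertical sides pass through real zeros of $Q$ within $O(ks)$ of the ends of $J$. Since $Z$ has at most $2k$ points per period, all sides can be kept at distance at least $s$ from $Z$. Lemma 3(b) supplies the required zeros. The real section $J'$ of the rectangle can be chosen either to contain $J$ or to lie in $J$.

At the atoms in $J'$ we have $Q=\operatorname{sgn}\mu$. The residue theorem therefore gives

$$\delta_\ell|\mu|(J')=\frac{\delta_\ell}{2\pi i}\oint QC\,dz=-\frac n{2i}\oint\psi^*\frac Q{Q'}\,dz .$$

On the horizontal sides, $Q/Q'=\pm(i/n)(1+O(K/M))$ by (7). On the vertical sides, $Q/Q'=O(1/n)$. For $|y|\ge H$ this follows from (7). For $|y|\le H$ it follows from $Q/Q'=-\cot\Theta/\Theta'$, since $\Theta\equiv\pi/2+iny(1+O(1/K))$ modulo $\pi$.

Using (8) and $|J|\ge Ms$, we obtain

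$$\delta_\ell|\mu|(J')=|J|\psi^*(x_J)+O(K/M)|J|\rho(x_J).$$

The two choices of $J'$ prove (11). ∎

Let $\Pi$ be the orthogonal projection of $L^2(0,2\pi)$ onto $\mathcal T_n$.

**Definition.** A *pair* $(f,v)$ consists of a function $f$ on the circle and of numbers $v_J\in[-1,1]$, with $v_J=0$ unless $J$ is elastic. On each short cell, $f$ is a real algebraic polynomial of degree at most $M^3$. On each long cell $J\subset I_\ell$,

$$f(x)=m_\ell+\delta_\ell\operatorname{Re}\big(W_J(x)e^{-inx}\big),$$

where $W_J$ is a complex algebraic polynomial of degree at most $M^3$. The pair is *$\kappa$-admissible* if

$$\begin{aligned}|f-m_\ell|&\le\delta_\ell(1+v_J)+\kappa&&\text{on each short }J\subset I_\ell,\\ \delta_\ell|W_J|&\le\delta_\ell(1+v_J)+\kappa&&\text{on each long }J\subset I_\ell,\end{aligned} \tag{12}$$

$$\varphi(\mathbf f)\le\epsilon+\kappa,\qquad\|f-\Pi f\|_2\le\kappa^2. \tag{13}$$

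These are convex constraints in $L^{O(1)}$ variables. The variable $v_J$ widens or narrows the mask on $J$. Charging for it according to the centre of $\mathcal E$ leads to the concave function

$$\mathcal L(f,v)=c(f)-\sum_{J\text{ elastic}}|J|\big(v_J\psi_0(x_J)+\theta|v_J|\rho(x_J)\big). \tag{14}$$

**Lemma 6.** *If $(f,v)$ is $\eta$-admissible, then $\|f-\Pi f\|_\infty\le\eta$. If in addition $\tau^*\in\mathcal E$, then*

$$\mathcal L(f,v)\le c^*+\sum_J|J|\,v_J\,(\psi^*-\psi_0)(x_J)+e^K\eta . \tag{15}$$

*Proof.* By the inequalities of Markov and Bernstein, $f-\Pi f$ has Lipschitz constant $e^{O(K)}$ on each cell. A value of modulus greater than $\eta$ would give $\|f-\Pi f\|_2^2\ge\eta^3e^{-O(K)}>\eta^4$, contrary to (13). For (15), apply (4) to $P=\Pi f$ with $\kappa=2\eta$, and use (11) and $c(\Pi f)=c(f)$. ∎

The main step is a converse. We smooth the exceptional points of $P^*$ that the mesh does not resolve. This may violate the mask locally, but it reduces the mean amplitude by a comparable amount.

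**Proposition 7.** *Suppose that $\tau^*\in\mathcal E$ and that $\psi_0(x_J)\ge\rho(x_J)/K$ for every elastic cell. Then some $(\eta/2)$-admissible pair satisfies*

$$\mathcal L(f,v)\ge c^*+e^{-O(K)}\|v\|_\infty-\eta . \tag{16}$$

*Proof.* **1. The regions to be modified.** Consider consecutive points $s<s'$ of $S$ with $s'-s\ge8R$. They lie in one band $I_\ell$. Choose cell endpoints

$$\alpha\in[s+2R,s+3R],\qquad\alpha'\in[s'-3R,s'-2R]$$

at distance at least $R/20k$ from $\operatorname{Re}Z$. Every long cell lies in one of the arcs $[\alpha,\alpha']$ obtained in this way. Put

$$U=\{z:\ \alpha-R/M<x<\alpha'+R/M,\ \ |y|<\vartheta\,d(x)/M^3\},$$

where $\vartheta\in[1/2,1]$ is chosen so that $r>2R_0$ on $\partial U$. This is possible because each point of $Z$ excludes a set of values of $\vartheta$ of length $O(R_0M^3/R)=O(K^3/M^3)$.

Let $\sigma\ge0$ be the restriction of the Riesz measure $\Delta G/2\pi$ to $U\cap\{y>0\}$. By Lemma 3(c), it is carried by the closed discs of radius $R_0$ about the points of $Z\cap U$. For $\zeta=\xi+it$ in its support, put $h=h(\zeta)=d(\xi)/M^2$. Then $\alpha<\xi<\alpha'$, and

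$$t\le h/M,\qquad d(\xi)\ge2R,\qquad\min(\xi-\alpha,\alpha'-\xi)\ge d(\xi)/200k. \tag{17}$$

The last inequality holds because the minimum is at least $R/40k$, while $d(\xi)$ exceeds it by at most $3R$.

Consider the Green potential

$$p(z)=\int\ln\Big|\frac{z-\bar\zeta}{z-\zeta}\Big|\,d\sigma(\zeta).$$

By the Riesz decomposition [14], a nonpositive subharmonic function on a half-plane is at most minus the Green potential of its Riesz measure. Applied to $G-ny-K-2$, this gives $G+p\le ny+K+2$ for $y>0$. With Lemma 3(c), we get

$$0\le p=O(K),\qquad G+p=ny+O(K)\qquad\text{on }\partial U\cap\{y>0\}. \tag{18}$$

Fix one of the discs, and let $z$ be the point of the upper boundary of $U$ directly above its centre. For $\zeta$ in this disc and in the support of $\sigma$, we have $|z-\zeta|\le2y$, $t\le2y$ and $y\le2h/M$. Therefore

$$\ln\Big|\frac{z-\bar\zeta}{z-\zeta}\Big|=\frac12\ln\Big(1+\frac{4yt}{|z-\zeta|^2}\Big)\ge\frac t{4y}\ge\frac{Mt}{8h}.$$

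We use (18) and sum over the discs of all the regions. This gives

$$\lambda:=\sum_U\int\frac th\,d\sigma=O(kK/M)\le\theta . \tag{19}$$

**2. Factorization.** Over the interior of $I_\ell$, the function $G\,1_{y>0}$ and its mirror image are subharmonic. Their Riesz measures agree on the real axis. Hence $\operatorname{sgn}(y)G+p$ has zero distributional Laplacian near $\overline U$.

This function is odd in $y$. By Weyl's lemma it agrees almost everywhere with $\operatorname{Re}A$, where $A$ is holomorphic near $\overline U$ and purely imaginary on the real axis. By (18) and the maximum principle, $\operatorname{Re}A=ny+O(K)$ on $\overline U$.

Let $\gamma$ be the path which rises from $\alpha$ to $\partial U$, follows the upper boundary, and descends to $\alpha'$. After adding an imaginary constant to $A$, we have

$$X=\exp\Big(A+\int\Lambda_\zeta\,d\sigma\Big),\qquad\Lambda_\zeta(z)=\ln\frac{z-\zeta}{z-\bar\zeta}=-\int_{\bar\zeta}^{\zeta}\frac{dw}{z-w}. \tag{20}$$

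This identity holds for $y>0$ near $\gamma$ and in the parts of $U$ where $|x-\alpha|<R/M$ or $|x-\alpha'|<R/M$. Indeed, both sides are holomorphic on that connected set and have the same modulus.

Now put $\chi(u)=(1-iu/D)^{-D}$, and replace $\Lambda_\zeta$ by

$$B_\zeta(z)=-\int_{\bar\zeta}^{\zeta}\frac{1-\chi((z-w)/h)}{z-w}\,dw .$$

We need three properties of this function.

- **(i)** If $|z-\xi|\ge4Dh$, then $|B_\zeta-\Lambda_\zeta|\le(t/h)\,(2Dh/|z-\xi|)^D$.
- **(ii)** On $\overline U\cup\{y\ge-h/2\}$, the function $B_\zeta$ is holomorphic and is $O(t/h)$. On the real axis, $B_\zeta'=O(t/h^2)$.
- **(iii)** $\int_{\mathbb R}\operatorname{Re}B_\zeta\,dx=-2\pi t$.

Property (i) follows from $|1-iu/D|\ge|u|/D-1$. For (ii), note that $\chi'=O(1)$ for $\operatorname{Im}u\ge-1$, so $(1-\chi(u))/u=O(1)$ there. Points of $\overline U$ with $y<-h/2$ have $d(x)>Md(\xi)/2$, and are covered by (i). Cauchy's estimate bounds the derivative. For (iii), use $B_\zeta\sim-2it/z$ at infinity and close the contour in the upper half-plane.

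Define

$$\tilde X=\exp\Big(A+\int B_\zeta\,d\sigma\Big),\qquad\Phi=\int(B_\zeta-\Lambda_\zeta)\,d\sigma .$$

Then $\tilde X$ is holomorphic on $\overline U$, and $|\tilde Xe^{inz}|\le e^{O(K)}$ there. Where (20) holds, $\tilde X=Xe^\Phi$. By (i), (17) and (19), $\Phi$ is negligible on the three lines $x=\alpha$, $x=\alpha'$ and $y=1$.

Let $\tilde P=m_\ell+\delta_\ell\operatorname{Re}\tilde X$ on each arc $[\alpha,\alpha')$, and let $\tilde P=P^*$ elsewhere.

**3. The degree is almost preserved.** Write $F^\#(z)=\overline{F(\bar z)}$. For $j\ge n$, move the path in

$$\int_\alpha^{\alpha'}\Big(\frac{\tilde X+\tilde X^\#}2-Q\Big)e^{ijz}\,dz$$

to $\gamma$. Since $A^\#=-A$ and $\Lambda_\zeta^\#=-\Lambda_\zeta$, we have $\tilde X^\#=X^{-1}e^{\Phi^\#}$ there. As $X+X^{-1}=2Q$, the integrand becomes

$$Q(e^\Phi-1)e^{ijz}+\frac{e^{\Phi^\#}-e^\Phi}{2X}\,e^{ijz}.$$

The second term is negligible on the vertical parts of $\gamma$. It is also negligible on the upper part, where $\operatorname{Re}\Phi$ and $\operatorname{Re}\Phi^\#$ are $O(K)$ by (18), and $|e^{ijz}|\le e^{-M^3}$.

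The first term is holomorphic above $\gamma$. We move its path to the polygonal line through $\alpha$, $\alpha+i$, $\alpha'+i$, $\alpha'$. On that line $\Phi$ is negligible and $|Qe^{ijz}|\le e^K$.

Thus the Fourier coefficients of $\tilde P-P^*$ with $|j|\ge n$ are uniformly negligible. They are also bounded by $e^{O(K)}/|j|$, because Cauchy's estimate bounds the total variation by $e^{O(K)}$. It follows that $\|\tilde P-\Pi\tilde P\|_2$ and $c(\tilde P)-c^*$ are negligible.

**4. The pair.** If a cell $J$ lies in $[\alpha,\alpha']$, then the disc of radius $|J|$ about $x_J$ lies in $U$. If $J$ is long, let $W_J$ be the Taylor polynomial of $\tilde Xe^{inz}$ of degree $M^3$ at $x_J$.

On every short cell, let $f$ be the Taylor polynomial of $\tilde P$ of the same degree. By (10), the continuation of $\tilde P$ to the corresponding disc is bounded by $e^{O(M^2)}$. In both cases the error is at most $e^{O(M^2)}2^{-M^3}$, so $f-\tilde P$ is negligible.

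For given $\zeta$, consider the cells that meet $[\xi-4Dh,\xi+4Dh]$. They lie in $[\alpha,\alpha']$, are elastic, and have length $O(h/M^2)$. Put $u_J(\zeta)=\sup_J\operatorname{Re}B_\zeta$ for these cells, and $u_J(\zeta)=0$ for all others. Since $\operatorname{Re}\Lambda_\zeta=0$ on the real axis, (i)–(iii) give

$$\sum_J|J|\,|u_J(\zeta)|=O(Dt),\qquad\sum_J|J|\,u_J(\zeta)=-2\pi t+O(Dt/M^2)\le-6t. \tag{21}$$

From now on, integrals against $\sigma$ extend over all the regions. Let

$$u_J=\int u_J(\zeta)\,d\sigma=O(\lambda),\qquad v_J=u_J+u_J^2 .$$

On a cell in $[\alpha,\alpha']$ we have $|\tilde X|=\exp\int\operatorname{Re}B_\zeta\,d\sigma$, where only the region containing the cell contributes. Up to a negligible error, this is at most $e^{u_J}\le1+v_J$. On the other cells, and at the nodes, $\tilde P=P^*$ and $v_J=0$. Hence $(f,v)$ is $(\eta/2)$-admissible.

**5. The gain.** By (19),

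$$v_J\psi_0(x_J)+\theta|v_J|\rho(x_J)\le u_J\psi_0(x_J)+O(\theta)|u_J|\rho(x_J).$$

On the cells associated with $\zeta$, Lemma 4 gives $\rho(x_J)\asymp\rho(\xi)$ and $\psi_0(x_J)=\psi_0(\xi)+O(\theta)\rho(\xi)$. In particular, the hypothesis implies $\psi_0(\xi)\ge\Omega(1/K)\rho(\xi)$. By (21) and $D\theta=K^{-2}$, the sum in (14) is at most

$$\int t\,\big(-6\psi_0(\xi)+O(D\theta)\rho(\xi)\big)\,d\sigma\le-\Omega(1/K)\int t\rho(\xi)\,d\sigma\le-e^{-O(K)}\lambda .$$

The last step uses (9) and $h\ge1/n$. Since $\|v\|_\infty=O(\lambda)$ and $c(f)-c^*$ is negligible, (16) follows. ∎

## 4 FILTER DESIGN

We first state the design problems covered by Theorem 1. We then show that the reduced problems can be solved without forming $n$ coefficients, and give the algorithm which proves the theorem.

### Description

Apart from a delay, the frequency response of a symmetric FIR filter with $2n+1$ taps is an even polynomial $P\in\mathcal T_n$. A multiband specification is a mask as in (1), symmetric under $x\mapsto-x$. As in [5], the transition bands carry bounds too, which prevents overshoot.

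**Corollary 8.** *For symmetric rational piecewise constant masks with finite bounds, the following problems can be solved in time polynomial in the binary length of the data and of $\epsilon$.*

- *Minimum order. Given a feasible degree $\bar n$, find a filter which meets the mask within $\epsilon$ and whose degree is at most the least feasible $n\ge1$.*
- *Minimum ripple or maximum attenuation. Fix $n$, and let selected bands have bounds $g_\ell\pm w_\ell t$ with $w_\ell>0$. Given a feasible value $\bar t$, find $t\le t_{\min}+\epsilon$ and a filter which meets the corresponding mask within $\epsilon$.*

*The filters are returned in the compressed form of Theorem 1.*

*Proof.* Bisect on $n$ or $t$, using Theorem 1 with $\varphi=0$. A report of infeasibility also excludes all smaller values of the parameter. Take the even part of the last polynomial returned. ∎

### Formulation

Assume that $\mathcal E$ is given by a rational centre and a rational positive definite matrix, of length $L^{O(1)}$. Then $T$ has rational coefficients. Approximating its zeros gives $S$ and the cells in polynomial time.

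**Lemma 9.** *For a pair with rational coefficients, $\|f-\Pi f\|_2$ and any coefficient or value of $\Pi f$ can be evaluated in polynomial time.*

*Suppose that an $(\eta/2)$-admissible pair exists, and take either $\|v\|_\infty$ or $-\mathcal L$ as objective. In time $L^{O(1)}$ one can find an $\eta$-admissible pair whose objective is at most $\eta$ plus the minimum over all $(\eta/2)$-admissible pairs.*

*Proof.* The function $f$ is a combination of terms $1_J(x)x^pe^{i\nu x}$ with $\nu\in\{0,\pm n\}$. Integrate by parts. For $j\ne\nu$, the $j$-th Fourier coefficient of such a term is a combination of the numbers $e^{-ij\alpha}(j-\nu)^{-q}$, where $\alpha$ is an endpoint of $J$ and $q\le p+1$. The coefficients at $j=0,\pm n$ are computed directly.

Split the remaining integers of $[-n,n]$ into $O(L)$ blocks, each no longer than its distance to $\{0,\pm n\}$. On each block, the Taylor series of these negative powers, and of their products, converge geometrically. To polynomially many bits, $\Pi f(x)$ and $\|\Pi f\|_2^2$ thus reduce to polynomially many sums

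$$\Sigma_p(N)=\sum_{0\le j<N}j^pe^{iju}$$

with $u$ real and $p$ polynomially bounded. These are computed along the binary expansion of $N$, using

$$\Sigma_p(2N)=\Sigma_p(N)+e^{iNu}\sum_{q\le p}\binom pqN^{p-q}\,\Sigma_q(N).$$

All magnitudes and error amplifications have polynomially many bits. Finally, $\|f-\Pi f\|_2^2=\|f\|_2^2-\|\Pi f\|_2^2$.

The violations in (12) are found by maximizing polynomials of degree at most $2M^3$ on intervals. Hence all the constraints and both objectives are convex functions which can be evaluated in polynomial time. Admissible pairs lie in a box of side $2^{L^{O(1)}}$.

A convex function with a polynomial-time evaluation routine can be minimized over such a box, to polynomially many bits, in polynomial time [7, Section 4.3]. We apply this to the largest violation of the constraints and of a trial bound on the objective, and we bisect on that bound. ∎

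### Algorithm

We use the shallow-cut ellipsoid method [7, Section 3.3] in the space $\mathcal T_{k/2}$, of dimension $k+1$. It accepts any half-space which excludes the centre, or whose boundary is within $1/(k+2)$ of the corresponding half-width from the centre. It replaces $\mathcal E$ by an ellipsoid which contains their intersection and whose volume is smaller by a factor $\exp(-k^{-O(1)})$. Over polynomially many steps, the numbers keep polynomial length.

In the cuts below, $\psi=\tau/\omega$, where $\tau$ is the variable. We make one run for each sign in the definition of $c$.

**Step 0** Let $\mathcal E$ be the ball of radius $2^K$ about the origin in coefficient space.

**Step 1** Form the cells. For the elastic cells, compute $\psi_0(x_J)/\rho(x_J)$ within $1/2K$. If a computed ratio is below $3/(2K)$, cut with

$$\psi(x_J)\ge-2\theta\rho(x_J) \tag{22}$$

and repeat Step 1.

**Step 2** Minimize $\|v\|_\infty$ by Lemma 9. If the result is at most $2^{-K}$, return $f$ as the description of $P=\Pi f$.

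**Step 3** Maximize $\mathcal L$ by Lemma 9. With the resulting $v$, cut with

$$\sum_J|J|\,v_J\,(\psi-\psi_0)(x_J)\ge0, \tag{23}$$

and go to Step 1.

A run is abandoned if a step fails, or if the number of cuts exceeds the polynomial bound obtained below. If both runs are abandoned, we report infeasibility.

*Proof of Theorem 1.* By (12), (13) and Lemma 6, a returned polynomial violates (1) by at most

$$\epsilon+2^{-K}\max_\ell\delta_\ell+2\eta\le2\epsilon .$$

Lemma 9 gives its coefficients and values. It remains to show that the run with the correct sign returns a polynomial whenever (1) is feasible.

The cut (23) is central. For (22), the half-width of $\mathcal E$ along the form $\tau\mapsto\psi(x_J)$ is $w=(\rho^2-\psi_0^2)^{1/2}(x_J)$. If the centre satisfies (22), then $|\psi_0(x_J)|\le2\rho(x_J)/K$. The cut is then within $3w/K$ of the centre. So both cuts are acceptable.

Suppose that $\tau^*\in\mathcal E$ at the start of an iteration. Since $|\mu|\ge0$, Lemma 5 gives $\psi^*(x_J)\ge-\theta\rho(x_J)$. By (9), $\tau^*$ satisfies (22) with margin $e^{-O(K)}$.

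If Step 1 makes no cut, Proposition 7 applies. If Step 2 does not stop, the pair given by that proposition has $\|v\|_\infty\ge2^{-K}-\eta$. By (16), the pair found in Step 3 then has

$$\mathcal L\ge c^*+e^{-O(K)} .$$

By (15), $\tau^*$ satisfies (23) with margin $e^{-O(K)}$.

On elastic cells, $|\omega(x_J)|\ge n^{-k}$. So the linear forms in (22) and (23) have norm at most $e^{O(K)}$. Consequently every cut retains one fixed ball of radius $e^{-O(K)}$ about $\tau^*$. The margins also allow us to round the cuts to polynomially many bits.

By Lemma 2, this ball lies in the initial ellipsoid. By induction, it lies in all the later ones. Comparing volumes bounds the number of cuts by $k^{O(1)}K$. The run must therefore stop at Step 2 within that many iterations, each of which costs $L^{O(1)}$ bit operations. ∎

### Best approximation

The constraint $\varphi$ allows targets that are not piecewise constant. Write $E_n(g)=\min_{P\in\mathcal T_n}\|g-P\|_\infty$.

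**Theorem 10.** *Let $g$ be $2\pi$-periodic and piecewise polynomial in $x/2\pi$, with rational breakpoints and dense lists of rational coefficients. Then $E_n(g)$ can be computed within $\epsilon$ in time polynomial in the total binary length $L$ of $g$, $n$ and $\epsilon$.*

*Proof.* Put $N=L^2$. If $n\le8N$, minimize the convex function $\|g-P\|_\infty$ directly. Otherwise, let $\tilde g$ be the convolution of $g$ over $\mathbb R$ with

$$\frac{\sin(3nu/4)}{\pi u}\Big(\frac{\sin(nu/4N)}{nu/4N}\Big)^N .$$

The Fourier transform of this kernel is a spline of degree $N$ with $O(N)$ pieces. It equals $1$ on $[-n/2,n/2]$ and vanishes outside $[-n,n]$. Thus $\tilde g\in\mathcal T_n$, and the summation in Lemma 9 evaluates $\tilde g$ in polynomial time.

The kernel reproduces polynomials of degree less than $N$ and is bounded by $|u|^{-1}(4N/n|u|)^N$. Hence $|g-\tilde g|\le2^{O(L)-N}$ at distance at least $8N/n$ from the breakpoints.

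Cover the remaining points by $O(LN)$ arcs $J$ of length at most $1/n$, with disjoint interiors that contain no breakpoints. Choose their endpoints in $2\pi\mathbb Q$, with $O(L)$ bits. Let $\mathcal I_J$ denote algebraic interpolation at $N$ equally spaced nodes of $J$, including the endpoints. Its norm is at most $2^N$. By Bernstein's inequality, $|P-\mathcal I_JP|\le\|P\|_\infty/N!$ on $J$ for every $P\in\mathcal T_n$.

For $0\le t\le2^{O(L)}$, consider the constraints

$$|P|\le t+\epsilon\ \text{ off the arcs},\qquad|P|\le2^{C_0L}\ \text{ on the arcs},$$

$$\max_J\sup_J|g-\mathcal I_J(\tilde g+P)|\le t+\epsilon,$$

where $C_0$ is a large absolute constant. They follow from $\|g-\tilde g-P\|_\infty\le t$. Conversely, if they hold within $\epsilon$, then $\|g-\tilde g-P\|_\infty\le t+3\epsilon$.

After dividing the last constraint by $2^N$, we have an instance of (1). Apply Theorem 1 with tolerance $2^{-N}\epsilon$, bisect on $t$, and rescale $\epsilon$. ∎

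Bernstein's constant $\beta$ is the limit of $n$ times the error of best approximation of $|x|$ on $[-1,1]$ by algebraic polynomials of degree $n$. Varga and Carpenter [15] proved bounds which give $\beta\approx0.28017$, and obtained further digits by extrapolation.

**Corollary 11.** *Bernstein's constant can be computed within $2^{-m}$ in $m^{O(1)}$ bit operations.*

*Proof.* By a theorem of Bernstein (see [10]), the uniform distance on $\mathbb R$ from $|x|$ to the entire functions of exponential type at most $s$ is $\beta/s$. Let $g$ be the periodic extension of $x-x^2/2\pi$ from $[0,2\pi]$. Its Fourier coefficients are $-1/\pi j^2$ for $j\ne0$. Let $w(x)=(2\sin(x/2)/x)^2$. This function has type $1$, and $\sum_jw(x+2\pi j)=1$.

The function $wg-|x|$ has a Lipschitz derivative. Convolution with an even Jackson kernel approximates it within $O(n^{-2})$ by a function of type $n$. Multiplying a best approximation of $g$ by $w$, we conclude that

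$$\beta/(n+1)\le E_n(g)+O(n^{-2}).$$

Conversely, let $F$ have type at most $n-1$, with $e=|x|-F$ bounded. The periodization of $we$ is bounded by $\|e\|_\infty$. The spectrum of $wF$ lies in $[-n,n]$, and the Fourier transform of $|x|$ is $-2/\xi^2$ away from the origin. For $|j|>n$, the $j$-th coefficient of the periodization is therefore

$$-\frac1\pi\int_{-1}^1\frac{1-|u|}{(j-u)^2}\,du=-\frac1{\pi j^2}+O(j^{-4}).$$

It follows that $E_n(g)\le\beta/(n-1)+O(n^{-3})$.

Thus $nE_n(g)=\beta+O(1/n)$. Apply Theorem 10 to $g/2\pi$, with $n=2^{m+O(1)}$ and $\epsilon=n^{-2}$. ∎

### Discussion

Theorem 1 needs finite bounds in every band. Suppose that transition bands of total length $w\le\pi/2$ are left free. The trigonometric Remez inequality [2, Section 5.1] bounds $|P|$ there by $e^{4nw}$ times its maximum elsewhere. The theorem then gives a running time polynomial in $L$ and $nw$.

For magnitude design as in [16], the theorem yields the squared magnitude of the filter. Its spectral factorization is not included in the bound. Recursive filters, whose conditioning is discussed in [5], are not treated here.

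Point values in (1) cannot be replaced by arbitrary sparse combinations of coefficients, unless P = NP. Given a graph with vertices $1,\dots,N$ and $e\ge1$ edges, put $B=100e$ and

$$g(x)=\sum_{uv\text{ an edge}}\cos(B^ux)\cos(B^vx).$$

By multilinearity, $g\ge e-2\,\mathrm{maxcut}$. This bound is attained within $0.1$ at a point $\pi\sum_vs_vB^{-v}$ with $s_v\in\{0,1\}$. Integrating $g$ against a Fejér kernel of degree $n=B^{N+1}$ centred there changes the value by at most $0.02$. So it is NP-hard to minimize $\frac1{2\pi}\int gP$, within $1/2$, over the positive $P\in\mathcal T_n$ of mean one.

Finally, the powers in (2) were chosen to keep the proofs short, and the resulting exponent is far too large for direct use. It remains open whether the same localization can be combined with exchange or interior point steps to give a practical method.
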